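\documentclass[10pt, conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\textnormal{e}}
\newcommand{\ii}{\textnormal{i}}
\newcommand{\CA}{\hat{C}_A}
\newcommand{\CI}{\hat{C}_\infty}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{The smallest two-grid approximation constant in one dimension: two lower bounds and two examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Fourier analysis can be used to compute the constant in the $L^2$-$H^1$ approximation error estimate on two consecutive grids. Normalized per degree of freedom, Takacs found the value $1/3$ for the Courant element and $2/5$ for two quadratic discretizations. A telescoping argument extends the estimate to all of $H^1$ at the price of a factor $4$.

We determine how far these numbers can be lowered in one dimension, on uniform periodic grids with dyadic refinement. We admit all nested discretizations with real, compactly supported basis functions. With one or two degrees of freedom per element, the value $1/3$ is optimal. With three, it is not. If their number is unrestricted, the infimum is exactly $3/\pi^2$, and it is not attained. The best factor in the telescoping argument is $4/3$.
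\end{abstract}

\section{Introduction}

The aim of this paper is to find the limits of a technique for proving approximation error estimates. The technique is due to Takacs~\cite{Ta} and is based on local Fourier analysis (LFA), cf.~\cite{Br}. It has two steps. First, one computes the best constant $\CA$ for approximating fine-grid functions on the next coarser grid. Then, a telescoping argument shows that the corresponding constant $\CI$ for arbitrary $H^1$-functions is at most $4\CA$. In~\cite{Ta}, three discretizations are compared per degree of freedom. The Courant element gives $\CA=\tfrac13$, while quadratic splines and standard quadratic elements give $\CA=\tfrac25$. So, the simplest of the three is the best, and one may ask whether any discretization is better.

The technique was extended to splines of maximum smoothness and arbitrary degree in~\cite{TT}. Sharp estimates on all of $H^1$ were then obtained for these splines by other means in~\cite{SMS1}. For splines of lower smoothness and for comparisons per degree of freedom, see~\cite{BS,SMS2,YZ}. These papers do not minimize the two-grid constant. As far as we know, the smallest value of $\CA$ in the literature is $\tfrac13$, and the only available lower bound is $1/\pi^2$, which follows from the factor $4$ and Kolmogorov's $n$-width~\cite{Ko}.

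We close this gap for one dimensional periodic problems. In Sec.~\ref{sec:set}, we fix the class of discretizations and show that $\CI\le\tfrac43\CA$ and $\CA>3/\pi^2=0.3039\ldots$ These two inequalities are elementary. In Sec.~\ref{sec:two}, we prove the stronger bound $\CA\ge\tfrac13$ for at most two degrees of freedom per element. This class contains all three examples of~\cite{Ta}, as well as the splines of any degree with simple or double knots.

The two examples show that these results cannot be strengthened. The first one, in Sec.~\ref{sec:three}, has three degrees of freedom per element and satisfies $\CA<\tfrac13$. The second one, in Sec.~\ref{sec:many}, is a family of piecewise linear macro elements for which $\CA$ tends to $3/\pi^2$ and $\CI/\CA$ tends to $\tfrac43$.

Several tools are borrowed. Proving convergence of a subdivision scheme by contraction of differences is standard, cf.~\cite{CDM}. Prescribing diagonal entries by plane rotations is familiar from proofs of the Schur--Horn theorem~\cite{Ho}. Enlarging a refinable space by functions from the next level is the idea behind the intertwining multiresolution analyses of~\cite{DGH}. The labeling in Sec.~\ref{sec:macro} is a Kakutani--Rokhlin tower, as known from ergodic theory.

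\section{Discretizations and the telescoping argument}\label{sec:set}

We work on $\Omega=\mathbb{R}/\mathbb{Z}$, where LFA is rigorous. We write $\|\cdot\|$ for the $L^2$-norm and $|u|_1:=\|u'\|$. Unless stated otherwise, orthogonality and the symbols $\oplus$ and $\ominus$ refer to $|\cdot|_1$. Let $H$ be the space of functions in $H^1(\Omega)$ with mean zero. For a space $X$ on which $|\cdot|_1$ is a norm, let
\[
 \rho(X):=\sup\{\|u\|^2 : u\in X,\ |u|_1\le 1\}.
\]

A \emph{discretization with $r$ degrees of freedom per element} is given by real, compactly supported functions $\varphi_1,\ldots,\varphi_r\in H^1(\mathbb{R})$. On the grid with $n$ elements, the space $V_n$ is spanned by the $1$-periodizations of the functions $\varphi_i(nx-j)$, $0\le j<n$. We require for all $n\ge1$ that
\begin{equation}\label{eq:ax}
\begin{gathered}
 \dim V_n=rn,\qquad 1\in V_n\subset V_{2n},\\
 \textstyle\bigcup_{k\ge0}V_{2^kn}\mbox{ is dense in }H^1(\Omega).
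\end{gathered}
\end{equation}
Let $\Pi_n$ be the orthogonal projection onto $V_n$ that preserves the mean, and let $W_n:=(I-\Pi_n)V_{2n}\subset H$. The two constants of interest are
\begin{align*}
 \CA&:=\sup_{n}\,(2rn)^2\rho(W_n),\\
 \CI&:=\sup_n\,(2rn)^2\rho\big((I-\Pi_n)H\big).
\end{align*}
With $\hat h:=1/(2rn)$, they are the best constants in
\[
 \|(I-\Pi_n)u\|^2\le \hat C\,\hat h^2\,|u|_1^2
\]
for $u\in V_{2n}$ and for $u\in H^1(\Omega)$, respectively.

Note that $\hat h$ is the length per degree of freedom on the \emph{fine} grid. The estimates in~\cite{Ta} are displayed with the coarse grid size, but the values $\tfrac13$ and $\tfrac25$ reported there belong to the fine one. For example, the Courant element has $\rho(W_n)=1/(12n^2)$. Our normalization reproduces the reported values.

\begin{lemma}\label{lem:tele}
Every discretization satisfies
\[
 \frac{4}{\pi^2}\le\CI\le\frac43\,\CA\qquad\mbox{and}\qquad \CA>\frac3{\pi^2}.
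\]
\end{lemma}
\begin{IEEEproof}
Let $0\ne u\in H$ with $\Pi_nu=0$. By~\eqref{eq:ax}, there is an orthogonal expansion $u=\sum_{k\ge0}w_k$ with $w_k\in W_{2^kn}$. If $\CA$ is finite, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
 \|u\|\le\sum_k\|w_k\|&\le \CA^{1/2}\hat h\sum_k2^{-k}|w_k|_1\\
 &\le\big(\tfrac43\CA\big)^{1/2}\,\hat h\,|u|_1 .
\end{align*}
Equality in the last step requires all $w_k$ to be nonzero, and equality in the first step requires them to be parallel. As they are orthogonal, the overall inequality is strict.

Now take $n=2$. The trigonometric polynomials of degree at most $r$ in $H$ form a space of dimension $2r>\dim(V_2\cap H)$. So, one of them satisfies $u\neq0$ and $\Pi_2u=0$. It has $\|u\|\ge|u|_1/(2\pi r)=\tfrac2\pi\hat h|u|_1$, which yields both lower bounds.
\end{IEEEproof}

\section{One or two degrees of freedom per element}\label{sec:two}

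For small $r$, the translation invariance of the spaces gives a further obstruction. We find it by computing a trace on the functions that change sign under a shift by $\tfrac12$.

\begin{theorem}\label{th:two}
Every discretization with $r\le2$ satisfies $\CA\ge\tfrac13$. The Courant element attains this bound.
\end{theorem}
\begin{IEEEproof}
If $r=1$, the functions $\varphi_1(2x)$ and $\varphi_1(2x-1)$ define a discretization with $r=2$ whose constant is not larger. So, let $r=2$ and $C:=\CA/16<\infty$. Then $\rho(W_n)\le C/n^2$.

For a closed subspace $X\subset H$, let $\tr X:=\sum_i\|u_i\|^2$, where $(u_i)$ is any orthonormal basis of $X$. A superscript $a$ denotes the subspace of functions with $u(x+\tfrac12)=-u(x)$. The Fourier basis gives
\[
 \tr H^a=2\sum_{j=1,3,5,\ldots}(2\pi j)^{-2}=\frac1{16}.
\]
For even $n$, the shift by $\tfrac12$ interchanges the basis functions of $V_n$ in pairs and commutes with $\Pi_n$. Hence $\dim V_n^a=\dim W_n^a=n$ and
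$H^a=V_4^a\oplus W_4^a\oplus W_8^a\oplus\cdots$. We obtain
\[
 \tr V_4^a\ge\frac1{16}-\sum_{n=4,8,16,\ldots}\frac Cn=\frac1{16}-\frac C2 .
\]
The shift by $\tfrac14$ acts on the real space $V_4^a$, preserves both norms, and has the square $-I$. So, the eigenvalues of $\|\cdot\|^2$ relative to $|\cdot|_1^2$ on $V_4^a$ have even multiplicity. We denote them by $\lambda,\lambda,\mu,\mu$ with $\lambda\ge\mu$ and have
\begin{equation}\label{eq:low}
 \lambda+\mu\ge\frac1{32}-\frac C4 .
\end{equation}

Next, we bound this sum from above. The planes $W_1$ and $V_2^a$ lie in the three dimensional space $V_2\cap H$, so they share a unit vector $w$. The space $\mathbb{R}w\oplus W_2^a$ has codimension one in $V_4^a$, so it contains an eigenvector for $\lambda$. This eigenvector lies in a plane $X$ spanned by $w$ and a unit vector $\tilde w\in W_2^a$. Computing $\tr X$ in two orthonormal bases gives
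\[
 \lambda+\mu\le\tr X=\|w\|^2+\|\tilde w\|^2\le C+\frac C4 .
\]
Together with~\eqref{eq:low}, this shows $C\ge\tfrac1{48}$, i.e., $\CA\ge\tfrac13$.
\end{IEEEproof}

\section{Three degrees of freedom per element}\label{sec:three}

In this section, we show that Theorem~\ref{th:two} ends at $r=2$.

\begin{theorem}\label{th:three}
There is a discretization with $r=3$ and $\CA<\tfrac13$.
\end{theorem}

We run LFA backwards. We prescribe the ratio of the symbols of the mass and the stiffness matrix and then construct a prolongation that produces it. For $r=3$, the prolongation may couple the frequencies $\pi/2$ and $-\pi/6$, and this coupling is the source of the gain.

\subsection{Perturbing the Courant prolongation}

We consider periodic vectors $v$ with $N=3n$ entries and the norm $\|v\|_0^2:=N^{-1}\sum_j|v_j|^2$. Let $\II v$ be the piecewise linear function with the values $v_j$ at the nodes $j/N$. Let $D$ be the stencil $(-1,2,-1)$ and let $P_0$ be the Courant prolongation, so $\II P_0=\II$. The Fourier modes are $\phi(\theta):=(\ee^{\ii j\theta})_j$ for $\theta\in\tfrac{2\pi}N\mathbb{Z}$.

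Let $R_j$, $j\in\mathbb{Z}$, be continuous $2\pi$-periodic functions with
\begin{equation}\label{eq:R}
 R_{j+6}(\theta)=\ee^{3\ii\theta}R_j(\theta),\qquad R_j(-\theta)=\overline{R_j(\theta)}.
\end{equation}
For every $N=3n$, the formula $R\phi(\theta):=(R_j(\theta))_j$ defines a real operator from $N$ to $2N$ nodes. Let $\|R\|_0$ be the supremum over $N$ of its norm. The images of two modes are orthogonal unless the frequencies differ by a multiple of $2\pi/3$. So, $\|R\|_0\le\sqrt3\,\sup_{j,\theta}|R_j(\theta)|$. We call $R$ \emph{local} if the $R_j$ are trigonometric polynomials, i.e., if $R$ has a finite stencil. By Fej\'er's theorem, applied to $R_0,\ldots,R_5$, every $R$ is a limit of local ones.

\begin{lemma}\label{lem:pert}
Let $\|R\|_0\le\tfrac1{100}$ and $P:=P_0+RD$. Then $\Phi v:=\lim_{k\to\infty}\II P^kv$ exists in $H^1(\Omega)$, and the spaces $V_n:=\Phi\mathbb{R}^{3n}$ satisfy~\eqref{eq:ax}. Their constant $\CA$ depends continuously on $R$. If $R$ is local, they form a discretization with $r=3$.
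\end{lemma}
\begin{IEEEproof}
The vector $DP_0v$ equals $\tfrac12Dv$ on the even nodes and vanishes on the odd ones. Hence
\[
 \|DPv\|_0\le(2^{-3/2}+4\|R\|_0)\|Dv\|_0\le\tfrac25\|Dv\|_0 .
\]
On $M$ nodes, we have $\|\II y\|\le\|y\|_0$ and $|\II y|_1\le2M\|y\|_0$. So, the series
\begin{equation}\label{eq:series}
 \Phi v=\II v+\sum_{k\ge0}\II RDP^kv
\end{equation}
converges in $H^1(\Omega)$, and
\begin{equation}\label{eq:close}
 |\Phi v-\II v|_1\le\tfrac15N\|Dv\|_0\le\tfrac25|\II v|_1 .
\end{equation}
As $\Phi$ reproduces constants, it is injective. The identity $\Phi v=\Phi Pv$ shows that the spaces are nested. If $v$ is the vector of nodal values of $u\in H^2(\Omega)$, then $\|Dv\|_0\le N^{-2}\|u''\|$ and $|u-\II v|_1\le N^{-1}\|u''\|$. Thus
\begin{equation}\label{eq:jack}
 |u-\Phi v|_1\le 2N^{-1}\|u''\|,
\end{equation}
which gives the density.

Let $\tilde R$ be a second such operator and $\delta:=\|R-\tilde R\|_0$. By $K$, we denote absolute constants. Induction gives
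\[
 \|D(P^k-\tilde P^k)v\|_0\le10\,k\,\delta\,(\tfrac25)^k\|Dv\|_0,
\]
so~\eqref{eq:series} yields $|\Phi v-\tilde\Phi v|_1\le K\delta N\|Dv\|_0$. By~\eqref{eq:close}, this is at most $K\delta\min\{|\Phi v|_1,|\tilde\Phi v|_1\}$. Therefore, the norm of $\tilde\Pi_n-\Pi_n$ on $H$ is at most $K\delta$. For $u$ and $v$ as in~\eqref{eq:jack}, we write
\[
 (\tilde\Pi_n-\Pi_n)u=(\tilde\Pi_n-\Pi_n)(u-\Phi v)+(I-\tilde\Pi_n)(\tilde\Phi-\Phi)v
\]
and obtain $|(\tilde\Pi_n-\Pi_n)u|_1\le K\delta N^{-1}\|u''\|$. Integration by parts and duality show that
\[
 \rho(W_n)^{1/2}=\sup\{|(\Pi_{2n}-\Pi_n)u|_1:\|u''\|\le1\}.
\]
So, $\CA^{1/2}$ changes by at most $K\delta$.

If $R$ is local, we can apply $P$ on the real line, starting from a unit vector at one of the nodes $0,\tfrac13,\tfrac23$. The supports of the iterates stay in a bounded interval. So, their convergence follows from that on a sufficiently long periodic grid. The three limits are $\varphi_1,\varphi_2,\varphi_3$. They generate $V_n$ because $P$ commutes with periodization and with shifts by one element.
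\end{IEEEproof}

It therefore suffices to find one $R$, not necessarily local, with $\|R\|_0<\tfrac1{100}$ and $\CA<\tfrac13$.

\subsection{The prescribed symbol}

Let $E(\theta):=1/(4\sin^2(\theta/2))$, so $D\phi(\theta)=\phi(\theta)/E(\theta)$. On $N$ nodes, the vectors
\[
 \psi(\theta):=N^{-1}E(\theta)^{1/2}\phi(\theta),\qquad\theta\not\equiv0,
\]
form an orthonormal basis of the vectors with mean zero for the norm $|\II v|_1$. In this basis, the form $\|\II v\|^2$ is diagonal with the entries $N^{-2}(E(\theta)-\tfrac16)$. The operator
\[
 (Lg)(\theta):=\tfrac14\big(g(\theta/2)+g(\theta/2+\pi)\big)
\]
satisfies $LE=E$ and $L1=\tfrac12$. It preserves evenness and has norm $\tfrac12$ on the $2\pi$-periodic functions in $C^0$ and in $C^1$.

Let $0<\tau<\pi/12$ and $\epsilon>0$ be small. Choose an even $C^1$-function $\chi$ with support in $[-\tau,\tau]$ and $0\le\chi\le\chi(0)=1$. Let $g$ be the even $2\pi$-periodic function with
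\[
 g(\theta)=\chi(\theta-\pi/6)-\chi(\theta-\pi/2)\quad\mbox{on }[0,\pi],
\]
and let $\zeta:=\sum_{k\ge0}L^kg$, which is even and $C^1$. As $g(\pi/2)=-1$, $(Lg)(\pi/2)=0$ and $|L^kg|\le2^{-k}$, we have $\zeta(\pi/2)\le-\tfrac12$. We set
\[
 C:=\frac1{12}+\frac\epsilon6\,\zeta(\pi/2)<\frac1{12},\qquad f:=E-2C+\epsilon\zeta
\]
and obtain
\begin{equation}\label{eq:f}
 f=Lf-C+\epsilon g,\qquad f(\pi/2)=4C .
\end{equation}
On each grid, let $Q$ be the form that is diagonal in the basis $\psi(\theta)$ with the entries $N^{-2}f(\theta)$, where $N$ is the number of nodes. We will construct $P$ such that it preserves constants, maps vectors with mean zero to such vectors, and satisfies the following conditions on them:
\begin{itemize}
 \item[(i)] $|\II Pv|_1=|\II v|_1$ and $Q(Pv)=Q(v)$.
 \item[(ii)] $Q(w)\le CN^{-2}|\II w|_1^2$ for all $w$ on $2N$ nodes that are orthogonal to the range of $P$.
\end{itemize}
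This is sufficient. Indeed, $f-E$ is bounded, so $\|\II P^kv\|^2-Q(P^kv)\to0$. Then (i) gives $|\Phi v|_1=|\II v|_1$ and $\|\Phi v\|^2=Q(v)$. So, (ii) means $\rho(W_n)\le C/N^2$, and $\CA\le4C<\tfrac13$.

\subsection{The prolongation}

For $0<|\theta|\le\pi$, consider the fine-grid modes $\psi(\theta/2)$ and $\psi(\theta/2+\pi)$. On their span, the form
\begin{equation}\label{eq:form}
 N^2Q(w)-C|\II w|_1^2
\end{equation}
has the matrix $\operatorname{diag}(a,-b)$, where
\[
 a:=\tfrac14f(\theta/2)-C,\qquad b:=C-\tfrac14f(\theta/2+\pi).
\]
The function
\[
 \kappa(\theta):=\frac{f(\theta)-f(\pi/2)}{E(\theta)-E(\pi/2)}
 =1+\epsilon\,\frac{\zeta(\theta)-\zeta(\pi/2)}{E(\theta)-1/2}
\]
extends to a continuous, even, periodic function, and it tends to $1$ uniformly as $\epsilon\to0$. With $c:=\cos(\theta/4)$ and $s:=\sin(\theta/4)$, we obtain from~\eqref{eq:f} that
\[
 a=\kappa(\tfrac\theta2)\frac{\cos(\theta/2)}{16s^2},\qquad
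 b=\kappa(\tfrac\theta2+\pi)\frac{\cos(\theta/2)}{16c^2}.
\]

\emph{Frequencies with $g(\theta)=0$.} Here, we define
\begin{equation}\label{eq:rot}
 P\psi(\theta):=\frac{\sqrt a\,\psi(\theta/2)+\sqrt b\,\psi(\theta/2+\pi)}{\sqrt{a+b}} .
\end{equation}
At $\theta=\pm\pi$, where $a=b=0$, both coefficients are given their limit $2^{-1/2}$. We complete~\eqref{eq:rot} to an orthonormal basis of the plane, such that~\eqref{eq:form} has the matrix
\[
 \begin{pmatrix}a-b&\sqrt{ab}\\ \sqrt{ab}&0\end{pmatrix}.
\]
Since $a-b=(Lf)(\theta)-2C=f(\theta)-C$, the conditions (i) and (ii) hold on this plane. The fine-grid mode $\psi(\pi)$, which belongs to $\theta=0$, satisfies (ii) because $b>0$ there.

With $\sigma^2:=\kappa(\theta/2+\pi)/\kappa(\theta/2)$, $\sigma>0$, formula~\eqref{eq:rot} reads
\[
 P\phi(\theta)=\frac{c^2\phi(\theta/2)+\sigma s^2\phi(\theta/2+\pi)}{(1+(\sigma^2-1)s^2)^{1/2}} .
\]
For $\sigma=1$, this is $P_0\phi(\theta)$. As $E(\theta)s^2=1/(16c^2)$, the entries of
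\begin{equation}\label{eq:Rdef}
 R\phi(\theta):=E(\theta)(P-P_0)\phi(\theta)
\end{equation}
extend continuously to $\theta=0$. They vanish at $\theta=\pm\pi$ and tend to zero uniformly as $\epsilon\to0$.

\emph{Coupled frequencies.} For $|t|\le\tau$, we treat $\theta_1=-\pi/6+t$ and $\theta_2=\pi/2+t$ together. They differ by $2\pi/3$, so either both or none of them occur on a grid. Let $a_i,b_i$ be the corresponding values of $a,b$, and let $d_i:=a_i-b_i$ and $\eta:=\epsilon\chi(t)$. For $t=\epsilon=0$, we have $d_i=E(\theta_i)-\tfrac14$ and
\begin{equation}\label{eq:order}
 a_1>a_2>0,\qquad b_1>b_2>0,\qquad d_1>d_2 .
\end{equation}
By~\eqref{eq:f}, the values $f(\theta_i)-C$ are the entries of $\Delta:=\operatorname{diag}(d_1+\eta,d_2-\eta)$. So, we need an orthogonal matrix $U$ with
\begin{equation}\label{eq:U}
 U^T\operatorname{diag}(a_1,a_2,-b_1,-b_2)\,U=\begin{pmatrix}\Delta&Y\\Y&0\end{pmatrix}
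\end{equation}
for some symmetric $Y$. Its first two columns then define $P\psi(\theta_1)$ and $P\psi(\theta_2)$, and (i) and (ii) hold on this block.

Let $Y^2$ have the diagonal entries $y_1,y_2$ and the off-diagonal entry $y$. The characteristic polynomials of the two sides of~\eqref{eq:U} are $p_1p_2$ and $q_1q_2-y^2$, where
\[
 p_i:=(\lambda-a_i)(\lambda+b_i),\qquad q_i:=\lambda^2-\Delta_{ii}\lambda-y_i .
\]
We require $q_1q_2-p_1p_2$ to be a constant $\gamma$. This gives two linear equations for $y_1,y_2$ with the determinant $\pm(d_1-d_2+2\eta)\neq0$. So, $y_1,y_2,\gamma$ are smooth functions of $a_i,b_i,\eta$. For $\eta=0$, we have $y_i=a_ib_i$ and $\gamma=0$. Differentiating with respect to $\eta$ at $\eta=0$ gives
\[
 \dot\gamma=-(\lambda+\dot y_1)\,p_2(\lambda)+(\lambda-\dot y_2)\,p_1(\lambda).
\]
We insert $\lambda=a_1$ and $\lambda=-b_1$, eliminate $\dot y_1$, and obtain from~\eqref{eq:order} that
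\[
 \dot\gamma=\frac{p_2(a_1)\,p_2(-b_1)}{d_1-d_2}>0 .
\]
So, if we choose first $\tau$ and then $\epsilon$ small enough, $y:=\sqrt\gamma$ is real and the matrix with the entries $y_1,y_2,y$ is positive definite. Let $Y$ be its positive definite square root.

The right-hand side of~\eqref{eq:U} is now continuous in $(t,\epsilon)$ and has the required eigenvalues, which are simple. Hence $U$ exists and is unique up to the signs of its rows. We choose the signs such that $U$ is continuous and agrees with~\eqref{eq:rot} for $\eta=0$. For $-\theta_1$ and $-\theta_2$, we define $P$ by complex conjugation.

Altogether, \eqref{eq:Rdef} defines continuous periodic functions $R_j$. They satisfy~\eqref{eq:R}, since $\ee^{3\ii\theta_1}=\ee^{3\ii\theta_2}$, and they tend to zero uniformly as $\epsilon\to0$. Different blocks involve different fine-grid modes, so (i) and (ii) hold on the whole space. We fix $\epsilon>0$ with $\|R\|_0<\tfrac1{100}$ and replace $R$ by a sufficiently close local operator. By Lemma~\ref{lem:pert}, this proves Theorem~\ref{th:three}.

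\section{Many degrees of freedom per element}\label{sec:many}

Now, we show that Lemma~\ref{lem:tele} is sharp.

\begin{theorem}\label{th:many}
Over all discretizations with arbitrary $r$ and finite $\CA$,
\[
 \inf\CA=\frac3{\pi^2}\qquad\mbox{and}\qquad\sup\frac{\CI}{\CA}=\frac43 .
\]
Both values are approached by discretizations that consist of the hat function and piecewise linear functions supported on a single element.
\end{theorem}

By Lemma~\ref{lem:tele}, it suffices to find such discretizations with $\CA\to3/\pi^2$. We first construct spaces that have the right constant, but change from level to level. Then, we merge them into one macro element.

In this section, all spaces are finite dimensional subspaces of $H^1_0(0,1)$. For such a space $X$ and an interval $T$, let $X(T)$ be its affine copy on $T$, extended by zero. Let $X^{[k]}$ be the sum of the copies on the $2^k$ dyadic intervals of length $2^{-k}$, so $\rho(X^{[k]})=4^{-k}\rho(X)$. Let $S_k$ be the space of functions that are linear on these intervals. It is orthogonal to every $X^{[k]}$. The \emph{refinement} of $X$ is
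\[
 X^+:=S_1\oplus X^{[1]} .
\]
If $B\subset B^+$, the hat function and a basis of $B$ define a discretization with $r=\dim B+1$. The functions in $W_n$ are obtained by taking, on each element, a function from the copy of $B^+\ominus B$, and then subtracting the overall mean. Hence
\begin{equation}\label{eq:local}
 \CA\le4r^2\rho(B^+\ominus B).
\end{equation}

\subsection{Spaces that depend on the level}

\begin{lemma}\label{lem:chain}
For every $\epsilon>0$, there are integers $m,k_0\ge1$ and spaces $B_0=\{0\},B_1,B_2,\ldots$ of piecewise linear functions with $\dim B_k<m$ and $B_{k+1}\subset B_k^+$, such that
\[
 \rho(B_k^+\ominus B_{k+1})\le\frac{3/4+\epsilon}{(\pi m)^2}\qquad\mbox{for }k\ge k_0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $m=2^q$ be large. Let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be the eigenvalues of $(\pi m)^2\|\cdot\|^2$ relative to $|\cdot|_1^2$ on $X$. The min-max principle gives
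\begin{equation}\label{eq:minmax}
 \lambda_j(X)\le\frac{m^2}{j^2},\qquad
 \lambda_i(X^+)\le\tfrac14\lambda_{\lfloor i/2\rfloor}(X)\quad(i\ge2).
\end{equation}
The second bound holds because $X^{[1]}$ has codimension one in $X^+$ and has each $\tfrac14\lambda_j(X)$ twice as an eigenvalue.

\emph{A majorant for the eigenvalues.} For $0<x\le1$, let
\begin{align*}
 t(x)&:=\min_{k\in\mathbb{Z}}|2^kx-1|\in[0,\tfrac13],\\
 f_0(x)&:=x^{-2}-\max\{0,1-4t(x)\}.
\end{align*}
We have $t(x/2)=t(x)$ and $f_0(\tfrac12)=3$. The function $f_0$ is decreasing. This has to be checked only on the intervals $2^{-k}[1,\tfrac54]$ with $k\ge1$, where $f_0'\le-2(\tfrac45)^38^k+4\cdot2^k<0$. Moreover,
\begin{equation}\label{eq:8s}
 f_0(1-s)\le8s\qquad\mbox{for }0\le s\le\tfrac12 .
\end{equation}
Indeed, by convexity, $(1-s)^{-2}\le1+4s$ on $[0,\tfrac13]$, where $t(1-s)=s$, and $(1-s)^{-2}\le8s$ on $[\tfrac13,\tfrac12]$. We fix $0<\delta<1$ with $3\delta^2\le\epsilon$ and set $f(x):=f_0(x)+\delta^2x^{-2}$.

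\emph{One coarsening step.} Assume that $\dim B=m-1$ and that, for some $e\ge0$,
\begin{equation}\label{eq:hyp}
 \lambda_j(B)\le f(j/m)+e\qquad(1\le j<m).
\end{equation}
We claim the following, provided that $m$ is large enough in terms of $\delta$. There is a space $\tilde B\subset B^+$ of dimension $m-1$ that satisfies~\eqref{eq:hyp} with $e/2+3\delta^2$ in place of $e$, and
\begin{equation}\label{eq:W}
 \lambda_1(B^+\ominus\tilde B)\le\tfrac34+\delta^2+\tfrac e4 .
\end{equation}

Let $\mu_i:=\lambda_i(B^+)$, $1\le i<2m$, with orthonormal eigenvectors $v_i$. By~\eqref{eq:minmax} and~\eqref{eq:hyp}, all $\mu_i$ with $i\ge m$ are bounded by the right-hand side of~\eqref{eq:W}.

We sort the indices $j=1,\ldots,m-1$ by increasing $t_j:=t(j/m)$ and denote the position of $j$ by $p(j)$. An index $i$ with $t_i\le t_j$ lies in $[m(1-t_j),m)$ or in one of the intervals $2^{-k}m[1-t_j,1+t_j]$, $1\le k\le q$. Counting gives $p(j)\le3mt_j+q$. We pair $j$ with $j^*:=2m-p(j)>m$. So, the indices near $m,m/2,m/4,\ldots$ get the partners with the smallest eigenvalues. We have $\lfloor j^*/2\rfloor/m=1-s$ with $s\le\tfrac12$ and $s\le\tfrac32t_j+\tfrac{q+1}{2m}$. For large $m$, the bounds \eqref{eq:minmax}--\eqref{eq:hyp} yield
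\begin{equation}\label{eq:partner}
 \mu_{j^*}\le3t_j+2\delta^2+\tfrac e4 .
\end{equation}

In the plane spanned by $v_j$ and $v_{j^*}$, choose an orthonormal basis $w_j,b_j$ such that the Rayleigh quotient of $w_j$ is the point of $[\mu_{j^*},\mu_j]$ nearest to $\tfrac34$. Let $\tilde B$ be the span of the $b_j$. Its complement in $B^+$ is spanned by $v_m$ and the $w_j$, which are orthogonal in both inner products. This shows~\eqref{eq:W}. Likewise, the eigenvalues of $\tilde B$ are the Rayleigh quotients $\beta_j$ of the $b_j$. As the trace on the plane is preserved,
\[
 \beta_j\le\mu_j,\qquad \beta_j\le\max\{\mu_j+\mu_{j^*}-\tfrac34,\ \mu_{j^*}\}.
\]

Let $x:=j/m$. If $x\le\delta$ or $t_j\ge\tfrac14$, then $\beta_j\le x^{-2}\le f(x)$. Otherwise, $f(x)=(1+\delta^2)x^{-2}-1+4t_j\ge4t_j$. Since $f$ is uniformly continuous on $[\delta/4,1]$, we get for large $m$ from~\eqref{eq:minmax} and~\eqref{eq:hyp} that
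\[
 \mu_j\le\tfrac14f(\tfrac x2)+\delta^2+\tfrac e4=f(x)+\tfrac34-3t_j+\delta^2+\tfrac e4 .
\]
Together with~\eqref{eq:partner}, this gives $\beta_j\le f(x)+e/2+3\delta^2$. As $f$ is decreasing, these bounds remain valid after sorting the $\beta_j$. The claim follows.

\emph{Iteration.} Let $B_k:=S_k$ for $k\le q$. By~\eqref{eq:minmax}, $B_q$ satisfies~\eqref{eq:hyp} with $e=1$. For $k\ge q$, let $B_{k+1}:=\tilde B_k$. The values of $e$ converge to $6\delta^2$, so the bound~\eqref{eq:W} is eventually below $\tfrac34+3\delta^2$.
\end{IEEEproof}

\subsection{Removing a few bad directions}

The macro element will have a complement that is good except for a subspace of relatively small dimension. The following lemma moves this subspace to a finer scale.

\begin{lemma}\label{lem:delay}
Let $B^+=B\oplus Y\oplus Z$ and $s\ge1$. Then
\[
 \tilde B:=B\oplus Z\oplus Z^{[1]}\oplus\cdots\oplus Z^{[s-1]}
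\]
satisfies $\tilde B\subset\tilde B^+$, $\dim\tilde B\le\dim B+2^s\dim Z$ and
\[
 \rho(\tilde B^+\ominus\tilde B)\le\rho(Y)+4^{-s}\rho(Z).
\]
\end{lemma}
\begin{IEEEproof}
We use the rule $(X_1\oplus X_2)^+=X_1^+\oplus X_2^{[1]}$. With $W:=Y\oplus Z$, it shows by induction that $B,W,W^{[1]},W^{[2]},\ldots$ are mutually orthogonal. It also gives
\[
 \tilde B^+=B^+\oplus Z^{[1]}\oplus\cdots\oplus Z^{[s]}=\tilde B\oplus Y\oplus Z^{[s]} .
\]
Finally, $\rho(X_1\oplus X_2)\le\rho(X_1)+\rho(X_2)$ by the triangle and Cauchy--Schwarz inequalities.
\end{IEEEproof}

\subsection{The macro element}\label{sec:macro}

Let $\epsilon,m,k_0$ and $B_k$ be as in Lemma~\ref{lem:chain}, and let $J\ge\ell\ge1$. We index the dyadic intervals $T_\alpha$ of length $2^{-J}$ by their binary digits $\alpha=\alpha_1\ldots\alpha_J$. Let $\nu(\alpha)$ be the number of digits that precede the first occurrence of $\ell$ consecutive zeros in $\alpha$. If there is no such occurrence, let $\nu(\alpha):=0$. We define
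\[
 B:=S_J\oplus\bigoplus_\alpha B_{\nu(\alpha)}(T_\alpha).
\]
Its refinement is $B^+=S_J\oplus\bigoplus_\alpha X_\alpha(T_\alpha)$, where
\[
 X_\alpha:=S_1\oplus B_{\nu(\alpha_2\ldots\alpha_J0)}([0,\tfrac12])\oplus B_{\nu(\alpha_2\ldots\alpha_J1)}([\tfrac12,1]).
\]
If $\nu(\alpha)\ge1$, both labels in this formula equal $\nu(\alpha)-1$, so $X_\alpha=B_{\nu(\alpha)-1}^+\supset B_{\nu(\alpha)}$. If $\nu(\alpha)=0$, the inclusion $B_{\nu(\alpha)}\subset X_\alpha$ is trivial. Hence $B\subset B^+$ and
\[
 B^+\ominus B=\bigoplus_\alpha\,(X_\alpha\ominus B_{\nu(\alpha)})(T_\alpha)=Y\oplus Z,
\]
where $Y$ collects the terms with $\nu(\alpha)>k_0$ and $Z$ the others. The terms are supported on intervals with disjoint interiors. So, Lemma~\ref{lem:chain} and the Poincar\'e inequality give
\[
 \rho(Y)\le4^{-J}\,\frac{3/4+\epsilon}{(\pi m)^2},\qquad\rho(Z)\le\frac{4^{-J}}{\pi^2}.
\]
Let $\omega$ be the fraction of words with $\nu(\alpha)\le k_0$. Such a word has $\ell$ consecutive zeros starting at one of its first $k_0+1$ positions, or it has no $\ell$ consecutive zeros at all. Thus
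\[
 \omega\le(k_0+1)2^{-\ell}+(1-2^{-\ell})^{\lfloor J/\ell\rfloor}.
\]
Moreover, $\dim B+1\le m2^J$ and $\dim Z\le2m\,\omega2^J$. We apply Lemma~\ref{lem:delay} and then~\eqref{eq:local} to $\tilde B$, and obtain a discretization with
\[
 \CA\le\frac4{\pi^2}\,(1+2^{s+1}\omega)^2\Big(\frac34+\epsilon+4^{-s}m^2\Big).
\]
First, we choose $s$ with $4^{-s}m^2\le\epsilon$. Then, we choose $\ell$ and finally $J$ so large that $2^{s+1}\omega\le\epsilon$. For $\epsilon\to0$, the bound tends to $3/\pi^2$. All functions in the construction are piecewise linear, so Theorem~\ref{th:many} is proved.

\section{Concluding remarks}

In the one dimensional periodic setting, the value $\tfrac13$ from~\cite{Ta} is the exact optimum for up to two degrees of freedom per element, and three is the least number for which it can be beaten. No discretization improves it by $9\%$ or more. The factor $4$ in the telescoping argument can be lowered to $\tfrac43$, but no further.

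Our examples are meant to mark these limits, not to be used in computations. The first one is a small perturbation whose gain we have not quantified, and the second one needs very large $r$. The exact infimum for a fixed $r\ge3$ and the corresponding questions in two or more dimensions remain open.

\end{document}
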